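\documentclass{amsart}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[utf8]{inputenc}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title[Almost decomposable welfare indices]{Stability of Shorrocks' Theorem and Sharp Bounds for Almost Decomposable Welfare Indices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A welfare index with small decomposability gaps is sometimes treated as decomposable in practice. We describe the indices for which this is justified for every population. Let $I$ be a scale-invariant inequality index on finitely supported laws of positive incomes, which vanishes at equality and respects the transfer principle. Suppose that its decomposition into within-group and between-group terms has residual at most $\eps$ for every split into two groups, with arbitrary weights depending on the population and income shares. We prove that $I$ is within $C\eps\log(2+I/\eps)$ of a multiple of a generalized entropy index, where $C$ is an absolute constant. This is a quantitative form of Shorrocks' characterization theorem. It needs no continuity, it does not depend on the number of income levels, and the logarithm is necessary. For population-share or income-share weights, it also holds on the populations whose income ratios are at most $R$, for any $R\geq 2$. For monotone poverty indices with values in $[0,1]$ and two-group gap at most $\eps$, the largest possible deviation from the mean individual poverty is $\eps\log_2(1/\eps)+O(\eps)$. Finally, small powers of Takayama's index show that stability is lost when additive decomposability is weakened to subgroup consistency.
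\end{abstract}

\subjclass[2020]{Primary 91B82; 39B82. Secondary 91B15; 62P20; 94A17}
\keywords{Welfare index; Decomposability gap; Generalized entropy; Hyers--Ulam stability; Welfare axiomatics; Takayama's index}

\maketitle

\section{Introduction} \label{sec1}

\subsection{Motivation, earlier work and objectives} \label{subsec11}
This paper deals with welfare indices which are decomposable up to a small error. We first define that error. Let a population with income law $F$ be made of $K$ subgroups, with laws $F_i$, means $\mu_i$, population shares $p_i$ and income shares $s_i$. The \textit{decomposability gap} of a poverty index $P$ is
\begin{equation}
P(F)-\sum_{i=1}^{K}p_iP(F_i). \label{gap}
\end{equation}
It vanishes for the Foster--Greer--Thorbecke indices \cite{fgt}. An inequality index $I$ must also account for the differences between the groups, which are described by the law $F_B=\sum_i p_i\delta_{\mu_i}$. Given a weight function $w$, the counterpart of the gap is the \textit{residual}
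\begin{equation}
I(F)-\sum_{i=1}^{K}w(p_i,s_i)I(F_i)-I(F_B). \label{res}
\end{equation}

\noindent The case of a zero residual is settled by the theorem of Shorrocks \cite{sho80}, with parallel results by Bourguignon \cite{bou} and Cowell \cite{cow}. Under smoothness assumptions, the only scale-invariant inequality indices with zero residual are the multiples of the generalized entropies
$$
G_\alpha(F)=\frac{\E (X/\mu)^{\alpha}-1}{\alpha(\alpha-1)},\qquad G_0(F)=\E\log\frac{\mu}{X},\qquad G_1(F)=\E\,\frac{X}{\mu}\log\frac{X}{\mu},
$$
where $X$ has law $F$ and mean $\mu$. Their weights are $w_\alpha(p,s)=p^{1-\alpha}s^{\alpha}$. The mean logarithmic deviation $G_0$ uses population shares, and Theil's index $G_1$ uses income shares. Versions of this theorem for subgroup consistency are given in \cite{sho84} and, for poverty, in \cite{fs}.\\

\noindent These theorems exclude the rank-weighted indices, but they are silent about indices which only just fail to be decomposable. Haidara and Lo \cite{hl} proposed to keep rank-weighted indices and to estimate their gaps. Mergane, Haidara, Seck and Lo \cite{mhsl} did so for Takayama's index \cite{tak}. They reported gaps of about $0.01$ to $0.02$ for index values near $0.9$, and they advised using the index as a practically decomposable one.\\

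\noindent This raises a structural question. \textit{If a small error is tolerated, do essentially new indices become available?} The answer is not obvious. A population with $m$ income levels can be taken apart by successive splits into two groups, but the errors add up along the way. Chambers and Echenique \cite{ce} obtain the bound $(m-1)\eps$ in the related problem for expected utility. For general almost affine functions, the best constant is of order $\log m$ (see \cite{lac}), and in infinite dimension there is no stability at all, as the entropy examples of Ribe \cite{ribe} and Kalton \cite{kal} show. Moreover, the weights in (\ref{res}) are themselves unknown.\\

\noindent The closest results that we know concern entropies of degree $\alpha$, whose recursion was proved to be stable by Maksa \cite{mak} and Gselmann \cite{gse}. There, the weights are prescribed, the case of weights adding up to one is excluded, and the bounds grow with $m$. For inequality indices, Komarova \cite{kom} describes how particular indices fail to decompose. We know of no earlier stability result for Shorrocks' theorem.\\

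\noindent We have three objectives.\\

\noindent (a) To prove that Shorrocks' theorem is stable. A scale-invariant index which vanishes at equality, respects the transfer principle, and has all its two-group residuals bounded by $\eps$ for some weights, is within $C\eps\log(2+I/\eps)$ of some $cG_\alpha$ (Theorem \ref{theo1}). For the weights $w_0$ and $w_1$, the same holds on a bounded range of income ratios (Theorem \ref{theo2}).\\

\noindent (b) To show that this bound has the right order (Theorem \ref{theo3}), and to solve the same problem for the gap (\ref{gap}) of a monotone poverty index with values in $[0,1]$ (Theorem \ref{theo4}).\\

\noindent (c) To place Takayama's index in this picture, and to use it to show that the characterization by subgroup consistency is not stable (Theorem \ref{theo5}).\\

\noindent The main result is Theorem \ref{theo1}. In its proof, the error made in taking a population apart is bounded by an entropy. The transfer principle then squeezes any population between two others for which this entropy is small.\\

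\noindent Subsection \ref{subsec12} fixes the notation. Points (a), (b) and (c) are treated in Sections \ref{sec2}, \ref{sec3} and \ref{sec4}, and Section \ref{sec5} concludes.

\subsection{Notation and framework} \label{subsec12} $ $\\

\noindent Let $\D$ be the set of probability laws on $(0,\infty)$ with finite support. The masses are arbitrary real numbers. For $2\leq R\leq\infty$, let $\D_R$ consist of the laws in $\D$ whose largest atom is at most $R$ times the smallest one, so that $\D_\infty=\D$. We write $I(X)$ for $I(F)$ when $X$ has law $F$. A \textit{two-point law} has at most two atoms.\\

\noindent We write $F\preceq F'$ if $\int\phi\,dF\leq\int\phi\,dF'$ for every convex function $\phi$. Replacing the incomes of a subgroup by their mean moves a law down in this order. Sending the incomes in an interval to its two endpoints, while keeping their mean, moves the law up. An \textit{inequality index} on $\D_R$ is a function $I:\D_R\to\R$ such that

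\medskip
\noindent (I1) $I(\lambda X)=I(X)$ for all $\lambda>0$, and $I(\delta_1)=0$;

\noindent (I2) $I(F)\leq I(F')$ whenever $F\preceq F'$ (transfer principle).

\medskip
\noindent In particular $I\geq 0$. No continuity is assumed.\\

\noindent Let $w:(0,1)^2\to\R$ be any function. We say that $I$ is \textit{$\eps$-decomposable with weights $w$} if (\ref{res}) is at most $\eps$ in absolute value for $K=2$, for every $F$ in the domain of $I$ and every representation $F=pF_1+(1-p)F_2$ with $0<p<1$. The supports of $F_1$ and $F_2$ may overlap. By (I1), the term $I(F_B)$ depends only on the pair of shares $a=(p,s)$ of the first group, and we denote it by $f(a)$. Pairs of shares are multiplied coordinate by coordinate.\\

\noindent We shall use a symmetry between population and income. If $F$ has atoms $x_i$ with income shares $s_i$, put $F^{\ast}=\sum_is_i\delta_{1/x_i}$. This involution of $\D_R$ sends a split with shares $(p,s)$ to a split with shares $(s,p)$, and $(F^{\ast})_B=(F_B)^{\ast}$. It preserves $\preceq$, because $x\phi(1/x)$ is convex when $\phi$ is. Hence, if $I$ is an $\eps$-decomposable inequality index with weights $w_\alpha$, so is $F\mapsto I(F^{\ast})$, with weights $w_{1-\alpha}$. We also have
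\begin{equation}
G_\alpha(F^{\ast})=G_{1-\alpha}(F). \label{dual}
\end{equation}

\noindent Entropies are measured in bits, and $\log$ is the natural logarithm. The constants implied by $O(\cdot)$ are always absolute.

\section{The stability of decomposable inequality indices} \label{sec2}

\noindent Here are the main results. In both of them, $C$ is an absolute constant.

\begin{theorem} \label{theo1}
Let $\eps>0$, and let $I$ be an inequality index on $\D$ which is $\eps$-decomposable with some weights $w$. Then there exist $\alpha\in\R$ and $c\geq0$ such that
\begin{equation}
\left|I(F)-c\,G_\alpha(F)\right|\leq C\eps\log\left(2+\frac{I(F)}{\eps}\right) \label{main}
\end{equation}
for all $F\in\D$. Either $\alpha$ can be taken in $[0,1]$, or $I=cG_\alpha$ exactly. Moreover, for every division of $F$ into any number $K$ of subgroups, the residual (\ref{res}) computed with the weights $w_\alpha$ is bounded in absolute value by the right-hand side of (\ref{main}).
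\end{theorem}

\begin{theorem} \label{theo2}
Let $\eps>0$, $2\leq R\leq\infty$ and $\alpha\in\{0,1\}$. Let $I$ be an inequality index on $\D_R$ which is $\eps$-decomposable with weights $w_\alpha$. Then there exists $c\geq0$ such that (\ref{main}) and the bound for $K$ subgroups hold for all $F\in\D_R$.
\end{theorem}

\noindent The proofs need five lemmas. The first two are elementary stability facts, of the kind that goes back to Hyers \cite{hyers} and, on an interval, to Skof \cite{skof}. The other three identify in turn the weights, the index on two-point laws, and the index on all laws.

\begin{lemma} \label{lem1}
Let $g$ be bounded on $(0,b]$, with $|g(u+v)-g(u)-g(v)|\leq\eta$ whenever $u,v>0$ and $u+v\leq b$. Then $|g(u)-ug(b)/b|\leq3\eta$ on $(0,b]$.
\end{lemma}

\noindent \textbf{Proof}. Subtract a linear function so that $g(b)=0$, and put $M=\sup|g|$. For $u\leq b/2$, we have $2|g(u)|\leq M+\eta$. For $b/2<u<b$, we have $|g(u)|\leq|g(b-u)|+\eta$. Hence $M\leq(M+\eta)/2+\eta$. $\blacksquare$

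\begin{lemma} \label{lem2}
Let $\eta\leq1/32$, and let $g:[0,\infty)\to[0,1]$ satisfy
$$
|g(u+v)-g(u)g(v)|\leq\eta \quad\text{and}\quad g(u)\geq e^{-u}-\eta
$$
for all $u,v\geq 0$. Then, for some $\alpha\geq0$, we have $g(u)=e^{-\alpha u}+O(\eta)$ for all $u\geq0$.
\end{lemma}

\noindent \textbf{Proof}. The number $m=\inf g$ satisfies $m\leq m^2+\eta$. If $m\geq3/4$, this gives $1-m\leq4\eta/3$, and we take $\alpha=0$.

Otherwise, start from a point where $g<3/4$ and halve it repeatedly. Since $g>3/4$ near $0$, we find $b>0$ with $g(b)<3/4\leq g(b/2)$. For $0\leq u\leq b$,
$$
g(u)\geq g(u)g(b-u)\geq g(b)-\eta\geq 9/16-2\eta\geq1/2 .
$$
So Lemma \ref{lem1} applies to $\log g$, with $4\eta$ in place of $\eta$. Define $\alpha$ by $e^{-\alpha b}=g(b)$. Then $d(u)=g(u)-e^{-\alpha u}$ is $O(\eta)$ on $[0,b]$. As $|d(u+b)|\leq\frac34|d(u)|+\eta$, it is $O(\eta)$ everywhere. $\blacksquare$

\begin{lemma} \label{lem3}
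Under the assumptions of Theorem \ref{theo1}, either $w=w_\alpha$ for some $\alpha\notin[0,1]$, or $I$ is $O(\eps)$-decomposable with weights $w_\alpha$ for some $\alpha\in[0,1]$.
\end{lemma}

\noindent \textbf{Proof}. Put $D=\sup I$, and let $\eta_0\in(0,1)$ be a small absolute constant. If $D\leq\eps/\eta_0$, the second alternative holds with $\alpha=0$. So we assume that $\eta:=\eps/D<\eta_0$, where $\eta=0$ if $D=\infty$.\\

\noindent \textit{Step 1: three relations for the weights}. Let $F$ have mean one. Denote by $F[a]$ the law with mean one made of a rescaled copy of $F$, holding the shares $a$, and of a second group whose incomes are all equal. Then
\begin{equation}
|I(F[a])-w(a)I(F)-f(a)|\leq\eps. \label{embed}
\end{equation}
Since $0\leq f(a)\leq I(F[a])\leq D$, letting $I(F)$ tend to $D$ gives
\begin{equation}
w\geq-\eta, \qquad\text{and}\qquad w\leq1+\eta \ \text{ if } D<\infty. \label{wbound}
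\end{equation}

\noindent Next, apply (\ref{embed}) twice. The index of $(F[a])[b]$ equals $w(a)w(b)I(F)$ plus a term independent of $F$, up to an error $(1+|w(b)|)\eps$. But this law also consists of a copy of $F$ with shares $ab$, and of a group which does not depend on $F$. So its index equals $w(ab)I(F)$ plus a term independent of $F$, up to an error $\eps$. We subtract the same two relations written for $F=\delta_1$, and let $I(F)$ tend to $D$. This yields
\begin{equation}
|w(ab)-w(a)w(b)|\leq(4+2|w(b)|)\eta. \label{wmult}
\end{equation}

\noindent Finally, put $v(t)=w(t,t)$ for $0<t<1$, $v(1)=1$, and $F^{t}=tF+(1-t)\delta_1$. By (\ref{embed}), $|I(F^t)-v(t)I(F)|\leq\eps$. For $t+t'\leq1$, the split
$$
F^{t+t'}=tF+(1-t)F^{t'/(1-t)}
$$
has two groups with the same mean. It gives
$$
\left|v(t+t')-v(t)-v(1-t)\,v\Big(\frac{t'}{1-t}\Big)\right|\leq(2+|v(1-t)|)\eta ,
$$
and then, by (\ref{wmult}),
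\begin{equation}
|v(t+t')-v(t)-v(t')|\leq(6+3|v(1-t)|)\eta. \label{wadd}
\end{equation}
If $D<\infty$, then $|v|\leq2$. If $D=\infty$, then $v$ is additive and non-negative, so $0\leq v\leq v(1)=1$. In both cases, Lemma \ref{lem1} gives
\begin{equation}
v(t)=t+O(\eta). \label{diag}
\end{equation}

\noindent \textit{Step 2: the case $D=\infty$}. Here $w$ is multiplicative and non-negative, and $w(t,t)=t$. It is positive, because for each $a$ there is a $b$ such that $ab$ has the form $(t,t)$. Fix $F$ with $I(F)>0$. When $a$ ranges over a compact subset of $(0,1)^2$, the laws $F[a]$ have mean one and are supported in a fixed compact interval of $(0,\infty)$. So they all lie below one two-point law for $\preceq$. By (I2) and (\ref{embed}), $w$ is bounded on that compact set. Thus $(x,y)\mapsto\log w(e^{-x},e^{-y})$ is additive and locally bounded above, hence linear. Since $w(t,t)=t$, we get $w=w_\alpha$ for some real $\alpha$, and one of the two alternatives holds.\\

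\noindent \textit{Step 3: the case $D<\infty$}. Now $|w|\leq2$, and the right-hand side of (\ref{wmult}) is $O(\eta)$. For $0<r\leq1$, put $\varphi(r)=2w(1/2,r/2)$ and $\chi(r)=2w(r/2,1/2)$. Apply (\ref{wmult}) and (\ref{diag}) to the identities
$$
\Big(\frac12,\frac r2\Big)\Big(\frac12,\frac{r'}2\Big)=\Big(\frac12,\frac{rr'}2\Big)\Big(\frac12,\frac12\Big),\qquad
(p,s)\Big(\frac14,\frac14\Big)=\Big(\frac p2,\frac12\Big)\Big(\frac12,\frac s2\Big).
$$
We obtain
\begin{equation}
\varphi(rr')=\varphi(r)\varphi(r')+O(\eta),\qquad w(p,s)=\chi(p)\varphi(s)+O(\eta), \label{factor}
\end{equation}
and the first relation also holds for $\chi$. We have $\varphi\geq-2\eta$, and $M=\sup\varphi$ satisfies $M^2\leq M+O(\eta)$, so that $M\leq1+O(\eta)$. The same is true of $\chi$. We may therefore truncate both functions to $[0,1]$ without affecting (\ref{factor}). Then (\ref{diag}) gives
$$
\min(\varphi(r),\chi(r))\geq\varphi(r)\chi(r)\geq r-O(\eta).
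$$
If $\eta_0$ is small enough, Lemma \ref{lem2} applies to $\varphi(e^{-u})$ and to $\chi(e^{-u})$. So $w(p,s)=p^{\beta}s^{\gamma}+O(\eta)$ for some $\beta,\gamma\geq0$. Taking $p=s=1/2$, we see that $\beta+\gamma=1+O(\eta)$. Hence $z^{1/(\beta+\gamma)}=z+O(\eta)$ uniformly in $z\in[0,1]$, and
$$
w=w_\alpha+O(\eta),\qquad \alpha=\gamma/(\beta+\gamma)\in[0,1].
$$
Replacing $w$ by $w_\alpha$ changes each two-group residual by $O(\eta D)=O(\eps)$. $\blacksquare$\\

\noindent In the next lemma, the exchange of two factors in (i) and (ii) is the classical device for entropies of degree $\alpha\neq1$ (see \cite{dar,mak}). Part (i) is an instance of superstability in the sense of \cite{blz}. That device gives nothing when the weights add up to one. In this case, we compare each law with the most unequal law having the same mean on a fixed interval, as is done for measures of uncertainty (see \cite{fk}).

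\begin{lemma} \label{lem4}
Let $I$ be an inequality index on $\D_R$ which is $\eps$-decomposable with weights $w_\alpha$. In each of the following cases, the conclusion holds for some $c\geq0$.

\noindent (i) If $R=\infty$ and $\alpha\notin[0,1]$, then $I=cG_\alpha$.

\noindent (ii) If $R=\infty$ and $0<\alpha<1$, then $|I-cG_\alpha|\leq4\eps$ on two-point laws.

\noindent (iii) If $2\leq R\leq\infty$ and $\alpha\in\{0,1\}$, then $I=cG_\alpha+O(\eps)$ on the two-point laws in $\D_R$.
\end{lemma}

\noindent \textbf{Proof}. Put $W(X)=\E(X/\E X)^{\alpha}$. For (i) and (ii), let $X$ and $Y$ be independent, with $Y$ taking two values. Split $XY$ according to the value of $Y$. The two groups are rescaled copies of $X$, and their weights add up to $W(Y)$. So
\begin{equation}
|I(XY)-W(Y)I(X)-I(Y)|\leq\eps. \label{prod}
\end{equation}

\noindent (i) For fixed $X$, the quantity $I(XY)-W(X)I(Y)$ is bounded as a function of $Y$. We prove this by induction on the number of atoms of $X$. The quantity is zero when $X$ is constant. Otherwise, split $X$ into two groups $X_1$, $X_2$ with fewer atoms, and with shares $a_1$, $a_2$. Then $W(X)=\sum_iw_\alpha(a_i)W(X_i)$ and
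$$
\Big|I(XY)-\sum_{i=1}^2w_\alpha(a_i)I(X_iY)-f(a_1)\Big|\leq\eps,
$$
which completes the induction. By (\ref{prod}), $W(Y)I(X)-(W(X)-1)I(Y)$ is therefore bounded in $Y$. As $w_\alpha$ is unbounded, there are two-point variables $Y_n$ with $W(Y_n)\to\infty$. For every $X$, we get
$$
I(X)=\lim_{n\to\infty}\,(W(X)-1)\,I(Y_n)/W(Y_n).
$$
Since $W(X)>1$ for non-constant $X$, the ratio $I(Y_n)/W(Y_n)$ converges, and $I$ is a non-negative multiple of $W-1=\alpha(\alpha-1)G_\alpha$.\\

\noindent (ii) If $X$ also takes two values, we may exchange $X$ and $Y$ in (\ref{prod}). Hence
$$
|(1-W(Y))I(X)-(1-W(X))I(Y)|\leq2\eps.
$$
When the shares of one atom of $Y$ tend to $(0,1)$, $W(Y)$ tends to $0$. We fix $Y$ with $W(Y)\leq1/2$ and divide by $1-W(Y)$. This proves (ii), since $1-W=\alpha(1-\alpha)G_\alpha$.\\

\noindent (iii) By the symmetry (\ref{dual}), we may take $\alpha=0$. Suppose first that $R<\infty$, and put $\rho=R^{-1/3}$, so that $1-\rho>1/5$. For $x\in[\rho^3,1]$, let $Q_x$ be the law on $\{\rho^3,1\}$ with mean $x$, and put $\psi(x)=I(Q_x)$.

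Let $X$ take two values $x_1,x_2\in[\rho^3,1]$ with probabilities $p$ and $1-p$. In the split $Q_{\E X}=pQ_{x_1}+(1-p)Q_{x_2}$, the between-group law is the law of $X$. Therefore
\begin{equation}
\big|I(X)-\big(\psi(\E X)-\E\psi(X)\big)\big|\leq\eps. \label{jensen}
\end{equation}
Taking $X$ symmetric about the midpoint $x_0$ of the interval, we get $0\leq\psi\leq2\psi(x_0)+2\eps$. So $\psi$ is bounded.

Let $t\in[\rho^2,1]$, and let $X$ be supported on the endpoints of $[\rho^3/t,1]$, with mean $x$. Then $\E(\psi(tX)-\psi(X))$ is an affine function of $x$, say $A(t)x+B(t)$. Since $I(tX)=I(X)$, (\ref{jensen}) gives
\begin{equation}
\psi(tx)-\psi(x)=A(t)x+B(t)+O(\eps),\qquad \rho^3/t\leq x\leq1. \label{affine}
\end{equation}
For $t,t',x\in[\rho,1]$, this applies to each of the three differences in
$$
\psi(tt'x)-\psi(x)=\big(\psi(tt'x)-\psi(t'x)\big)+\big(\psi(t'x)-\psi(x)\big).
$$
Subtracting the results for $x=1$ and $x=\rho$, we find
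$$
A(tt')=t'A(t)+A(t')+O(\eps).
$$
The left-hand side is symmetric in $t$ and $t'$. With $t'=\rho$, we get $(1-\rho)A(t)=(1-t)A(\rho)+O(\eps)$. Thus $A(t)=b(t-1)+O(\eps)$ on $[\rho,1]$, for some constant $b$.

Put $\psi_0(x)=\psi(x)-b(x-1)$, so that $\psi_0(1)=0$. For $t\in[\rho,1]$, (\ref{affine}) becomes $\psi_0(tx)-\psi_0(x)=B(t)+O(\eps)$. The choice $x=1$ shows that $B(t)=\psi_0(t)+O(\eps)$. Hence
$$
\psi_0(tx)=\psi_0(t)+\psi_0(x)+O(\eps),\qquad \rho\leq t\leq1,\quad \rho^3/t\leq x\leq1.
$$
Lemma \ref{lem1}, applied to $u\mapsto\psi_0(e^{-u})$, gives $\psi_0(x)=c\log x+O(\eps)$ on $[\rho,1]$. This extends to $[\rho^3,1]$, because $\psi_0(x^3)=3\psi_0(x)+O(\eps)$ for $x\in[\rho,1]$.

By (\ref{jensen}) and (I1), we now have $I=cG_0+O(\eps)$ on all two-point laws in $\D_R$. If $c<0$, then $0\leq I\leq O(\eps)$ on these laws, and we replace $c$ by $0$.

For $R=\infty$, we apply this result on $\D_n$, $n=2,3,\dots$. The constants $c_n$ so obtained are bounded, as one sees from a single non-degenerate two-point law in $\D_2$. Any limit point of $(c_n)$ has the required property. $\blacksquare$\\

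\noindent The last lemma removes the dependence on the number of income levels. Merging and spreading atoms along level sets is also used by Tal and Vardy \cite{tv} to approximate communication channels. Here we must control the entropy of the approximating laws.

\begin{lemma} \label{lem5}
Let $\eps>0$, $\alpha\in[0,1]$, $2\leq R\leq\infty$ and $c\geq0$. Let $I$ be an inequality index on $\D_R$ which is $\eps$-decomposable with weights $w_\alpha$. Suppose that $J=I-cG_\alpha$ satisfies $|J|\leq\eps$ on the two-point laws in $\D_R$. Then, for all $F\in\D_R$,
\begin{equation}
|J(F)|\leq10\eps+2\eps\log_2\big(1+cG_\alpha(F)/\eps\big). \label{ext}
\end{equation}
\end{lemma}

\noindent \textbf{Proof}. \textit{Step 1: an entropy bound}. Let the atoms of $F$ have population shares $p_i$ and income shares $s_i$. Put $q_i=(1-\alpha)p_i+\alpha s_i$ and $H(F)=-\sum_iq_i\log_2q_i$. We claim that
\begin{equation}
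|J(F)|\leq2\eps\,(H(F)+1). \label{entropy}
\end{equation}
The residuals of $G_\alpha$ are zero, and the between-group law of a split into two groups is a two-point law. So each such split satisfies
\begin{equation}
|J(F)|\leq w_\alpha(p,s)|J(F_1)|+w_\alpha(1-p,1-s)|J(F_2)|+2\eps. \label{rec}
\end{equation}
By the source coding theorem \cite[Chapter 5]{ct}, the atoms can be arranged as the leaves of a binary tree, in which each inner node has two children and the depths $d_i$ of the leaves satisfy $\sum_iq_id_i\leq H(F)+1$. Each node $v$ defines a subgroup, with shares $(p_v,s_v)$ in the whole population. We apply (\ref{rec}) at every inner node. Since $w_\alpha$ is multiplicative and $J$ vanishes at the leaves,
$$
|J(F)|\leq2\eps\sum_{v\text{ inner}}p_v^{1-\alpha}s_v^{\alpha}\leq2\eps\sum_{v\text{ inner}}\big((1-\alpha)p_v+\alpha s_v\big)=2\eps\sum_iq_id_i .
$$
This proves (\ref{entropy}).\\

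\noindent \textit{Step 2: two laws of small entropy}. Let $F$ have mean one. Define $g$ by $g''(x)=x^{\alpha-2}$ and $g(1)=g'(1)=0$. Put $\ell(x)=1-\alpha+\alpha x$ and $h=g/\ell\geq0$. The probability measure $dq=\ell\,dF$ has the masses $q_i$ of Step 1, and
$$
G_\alpha(F)=\int g\,dF=\int h\,dq .
$$
For $t\geq0$, the set $\{h\leq t\}=\{g-t\ell\leq0\}$ is an interval containing $1$. So $h$ is monotone on each side of $1$. Fix $\theta>0$. For each integer $j\geq0$, the set $\{j\theta\leq h<(j+1)\theta\}$ meets $(0,1)$ and $[1,\infty)$ in two intervals, possibly empty. We call them the cells of level $j$.

Define $F^-$ by moving the mass of $F$ in each cell to its mean. Define $F^+$ by moving it to the smallest and the largest atom of $F$ in that cell, keeping its mean. Both laws are in $\D_R$, and $F^-\preceq F\preceq F^+$.

As $\ell$ is affine, the measures $\ell\,dF^-$, $\ell\,dF$ and $\ell\,dF^+$ give the same mass to each cell. Let $m$ be the mean level under these masses. Then $G_\alpha(F^-)$, $G_\alpha(F)$ and $G_\alpha(F^+)$ all lie in $[m\theta,(m+1)\theta]$. In particular, $m\leq G_\alpha(F)/\theta$.

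A law on the non-negative integers with mean $m$ has entropy at most that of the geometric law with the same mean, hence at most $\log_2(e(1+m))$. Each level carries at most four atoms of $F^{\pm}$. Therefore
$$
H(F^{\pm})\leq2+\log_2\big(e(1+m)\big).
$$
By (I2), $I(F^-)\leq I(F)\leq I(F^+)$. Applying (\ref{entropy}) to $F^{\pm}$, we get
$$
|J(F)|\leq c\theta+2\eps\big(3+\log_2e+\log_2(1+G_\alpha(F)/\theta)\big).
$$
We take $\theta=\eps/c$ if $c>0$, and we let $\theta\to\infty$ if $c=0$. $\blacksquare$\\

\noindent \textbf{Proof of Theorems \ref{theo1} and \ref{theo2}}. For Theorem \ref{theo1}, we begin with Lemma \ref{lem3}. In its first alternative, Lemma \ref{lem4}(i) gives $I=cG_\alpha$, and all the residuals vanish. In its second alternative, as well as in Theorem \ref{theo2}, parts (ii) and (iii) of Lemma \ref{lem4} show that Lemma \ref{lem5} applies with $\eps'=C_1\eps$ in place of $\eps$, for an absolute constant $C_1\geq1$.

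Put $y=cG_\alpha(F)/\eps'$. By (\ref{ext}),
$$
y\leq I(F)/\eps'+10+2\log_2(1+y),
$$
so that $y\leq2I(F)/\eps'+O(1)$. Inserting this in (\ref{ext}) proves (\ref{main}).

Now divide $F$ into $K$ subgroups, and write $\omega_i=w_\alpha(p_i,s_i)$. We have $\sum_i\omega_i\leq1$ and
$$
G_\alpha(F)=\sum_i\omega_iG_\alpha(F_i)+G_\alpha(F_B).
$$
So the residual of $I$ equals that of $J$. By (\ref{ext}) and the concavity of the logarithm, each of $|J(F)|$, $|J(F_B)|$ and $\sum_i\omega_i|J(F_i)|$ is at most $10\eps'+2\eps'\log_2(1+y)$. This gives the bound for $K$ subgroups. $\blacksquare$

\section{Optimality and the gap of poverty indices} \label{sec3}

\subsection{Introduction}
We now show that the logarithm in (\ref{main}) is needed, and we treat the gap (\ref{gap}). Our examples start from the almost affine character of entropy, as do those of \cite{ribe,kal}. The entropy of the income law itself violates the transfer principle and monotonicity. We therefore add noise to the logarithm of income before taking the entropy. The remaining violations are small enough to be absorbed by a decomposable term.

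\subsection{Notation}
Let $Z>0$ be the poverty line. Let $\mathcal{P}$ be the set of laws on $[0,Z]$ with finite support, regarded as laws of the censored income $\min(X,Z)$. A \textit{monotone poverty index} is a function $P:\mathcal{P}\to[0,1]$ such that $P(F)\leq P(F')$ whenever $F$ is stochastically larger than $F'$. Its individual poverty function is $\pi(x)=P(\delta_x)$. An index is decomposable, in the sense that all its gaps vanish, exactly when $P(F)=\int\pi\,dF$.\\

\noindent Let $\xi$ have the logistic density $k(z)=e^{-z}/(1+e^{-z})^2$. We have $|k'|\leq k\leq e^{-|z|}$, and the differential entropy of $\xi$ is $\mathrm{Ent}(\xi)=2\log_2e$. For $\sigma>0$ and a real variable $Y$ independent of $\xi$, whose law $\nu$ has finite support, put
$$
N_\sigma(Y)=N_\sigma(\nu)=\mathrm{Ent}(Y+\sigma\xi)-\mathrm{Ent}(\sigma\xi).
$$
This is the mutual information between $Y$ and $Y+\sigma\xi$. It is non-negative and invariant under translations. It is zero for constant $Y$, and at most $1$ for two-point laws.

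\begin{lemma} \label{lem6}
(i) For $0<p<1$,
$$
0\leq N_\sigma(p\nu_1+(1-p)\nu_2)-pN_\sigma(\nu_1)-(1-p)N_\sigma(\nu_2)\leq1.
$$

\noindent (ii) For each $\nu'$, there is a function $u$ with $|u'|\leq2/\sigma$ and $|u''|\leq2/\sigma^2$ such that
$$
N_\sigma(\nu)-N_\sigma(\nu')\leq\int u\,d(\nu-\nu')\quad\text{for all }\nu.
$$

\noindent (iii) If $\nu$ is uniform on $m$ points at mutual distances at least $\sigma$, then $N_\sigma(\nu)\geq\log_2m-5$.
\end{lemma}

\noindent \textbf{Proof}. The quantity in (i) is the mutual information between $Y+\sigma\xi$ and the label of the group, which takes two values.

For (ii), put $k_\sigma(z)=k(z/\sigma)/\sigma$, $\lambda=\log_2(\nu'\ast k_\sigma)$, and
$$
u(y)=-\int k_\sigma(z-y)\lambda(z)\,dz.
$$
Since $|k_\sigma'|\leq k_\sigma/\sigma$, we have $|\lambda'|\leq2/\sigma$. The bounds on the derivatives follow from
$$
u'(y)=-\int k_\sigma(z-y)\lambda'(z)\,dz,\qquad u''(y)=\int k_\sigma'(z-y)\lambda'(z)\,dz.
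$$
By Gibbs' inequality, the entropy of $\nu\ast k_\sigma$ is at most $\int u\,d\nu$, with equality for $\nu=\nu'$.

In (iii), the density $\nu\ast k_\sigma$ is at most $2(m\sigma)^{-1}\sum_{j\geq0}e^{-j}\leq4/(m\sigma)$. So
$$
N_\sigma(\nu)\geq\log_2(m\sigma/4)-\log_2\sigma-2\log_2e\geq\log_2m-5. \quad\blacksquare
$$

\subsection{The results}

\begin{theorem} \label{theo3}
For $0<\eps\leq1/16$, there is an inequality index $I$ on $\D$ which is $\eps$-decomposable with weights $w_0$ and satisfies $G_0\leq I\leq2G_0$, such that, for all real $\alpha$ and $c$,
$$
\sup_{F\in\D_2}|I(F)-cG_\alpha(F)|\geq\frac{\eps}{4}\log_2\frac1\eps-4\eps .
$$
\end{theorem}

\noindent On $\D_2$, this index is at most $2\log2$, so the right-hand side of (\ref{main}) is $O(\eps\log(1/\eps))$ there. Hence Theorems \ref{theo1} and \ref{theo2} have the exact order as $\eps\to0$.\\

\noindent \textbf{Proof}. Put $\sigma=2\sqrt{\eps}\leq1/2$ and
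$$
I(X)=G_0(X)+\eps N_\sigma(\log X).
$$
Property (I1) is clear. The residual of the term $N_\sigma$ is the difference of two numbers in $[0,1]$, namely the quantity in Lemma \ref{lem6}(i) and the between-group term. So $I$ is $\eps$-decomposable with weights $w_0$.

Given $F'$, let $u$ be the function of Lemma \ref{lem6}(ii) for the image of $F'$ under the logarithm. As $\eps|u''-u'|\leq4\eps/\sigma^2=1$, both functions $-\log x\pm\eps u(\log x)$ are convex. If $F\preceq F'$, the two laws have the same mean, and
$$
I(F)-I(F')\leq\int\big(-\log x+\eps u(\log x)\big)\,d(F-F')(x)\leq0.
$$
This is (I2). Taking instead $F'=\delta_\mu$ with $\mu=\E X$, and using the other convex function, we get
$$
\eps N_\sigma(\log X)\leq\eps\,\E\big(u(\log X)-u(\log\mu)\big)\leq G_0(X).
$$

Now let $F$ be uniform on $m=\lfloor1/(2\sigma)\rfloor+1$ equally spaced points going from $1$ to $2$. Their logarithms are at least $\sigma$ apart. By Lemma \ref{lem6}(iii), the term $N_\sigma$ of $F$ is at least $\frac12\log_2(1/\eps)-7$. By pairing symmetric atoms, write $F=\sum_jp_jF_j$, where the $F_j$ are two-point laws with mean $3/2$. Every $G_\alpha$ is affine on the laws with a given mean. So $J=I-cG_\alpha$ satisfies
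$$
J(F)-\sum_jp_jJ(F_j)\geq\eps\Big(\frac12\log_2\frac1\eps-8\Big).
$$
The left-hand side is at most $2\sup_{\D_2}|J|$. $\blacksquare$

\begin{theorem} \label{theo4}
Let $0<\eps\leq1$.

\noindent (a) Let $P$ be a monotone poverty index whose gap (\ref{gap}) is at most $\eps$ in absolute value for every split into two groups. Then, for all $F\in\mathcal{P}$,
$$
\Big|P(F)-\int\pi\,dF\Big|\leq\eps\Big(\log_2\frac1\eps+3\Big).
$$
The gap for any number of subgroups is at most twice this bound in absolute value.

\noindent (b) There is such an index, which also respects the transfer principle, with
$$
\sup_{F\in\mathcal{P}}\Big(P(F)-\int\pi\,dF\Big)\geq\eps\Big(\log_2\frac1\eps-7\Big).
$$
Its uniform distance from every decomposable index is at least half of this bound.
\end{theorem}

\noindent \textbf{Proof}. (a) Put $J(F)=P(F)-\int\pi\,dF$. It has the same gaps as $P$, and it vanishes on point masses. By halving the set of atoms repeatedly, we get $|J|\leq\eps\lceil\log_2m\rceil$ on laws with at most $m$ atoms.

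The function $\pi$ is non-increasing. So the sets $\{j\eps\leq\pi<(j+1)\eps\}$ divide $[0,Z]$ into at most $2/\eps$ intervals. Move the mass of $F$ in each interval to the smallest atom of $F$ there, and call the result $F'$. Define $F''$ in the same way with the largest atoms. Then $P(F'')\leq P(F)\leq P(F')$. Each move changes the integral of $\pi$ by at most $\eps$, and both $|J(F')|$ and $|J(F'')|$ are at most $\eps(\log_2(1/\eps)+2)$. This bounds $|J(F)|$ as stated. Finally, every gap of $J$ is at most $2\sup|J|$ in absolute value.\\

\noindent (b) Put $L=1/(4\eps)$. Choose $\tau>0$ so that $y(x)=\log((x+\tau)/(Z+\tau))$ maps $[0,Z]$ onto $[-L,0]$, and define
$$
P(X)=-4\eps\,\E\,y(X)+\eps N_1(y(X)).
$$
Its two-group gaps lie in $[0,\eps]$, by Lemma \ref{lem6}(i). Given $F'$, Lemma \ref{lem6}(ii) shows that, for all $F$,
$$
P(F)-P(F')\leq\eps\int\kappa\,d(F-F'),\qquad \kappa(x)=-4y(x)+u(y(x)).
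$$
Here
$$
\kappa'=\frac{u'-4}{x+\tau}\leq0,\qquad \kappa''=\frac{4-u'+u''}{(x+\tau)^2}\geq0.
$$
Hence $P(F)\leq P(F')$ if $F$ is stochastically larger than $F'$, and also if $F\preceq F'$. In particular, $0=P(\delta_Z)\leq P\leq P(\delta_0)=1$.

We have $P(F)-\int\pi\,dF=\eps N_1(y(X))$. Let $y(X)$ be uniform on $\{0,-1,\dots,-\lfloor L\rfloor\}$. Then Lemma \ref{lem6}(iii) gives the lower bound. If a decomposable index is uniformly within $d$ of $P$, its individual poverty function is within $d$ of $\pi$, so that $|P(F)-\int\pi\,dF|\leq2d$. This proves the last claim. $\blacksquare$\\

\noindent Monotonicity cannot be dropped from (a). Divide $[0,Z]$ into $2^{\lfloor1/\eps\rfloor}$ classes, and let $P$ be $\eps$ times the entropy of the class of $X$. Its values lie in $[0,1]$, its two-group gaps lie in $[0,\eps]$, and $\pi=0$. Yet $\sup P\geq1-\eps$.

\section{Applications to Takayama's index} \label{sec4}

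\noindent When all the incomes are below the poverty line, Takayama's index, both in the form of \cite{tak} and in that of \cite{mhsl}, is the Gini coefficient
$$
T(F)=\frac{\E|X-X'|}{2\mu}=\frac12\sum_{i,j}|p_is_j-p_js_i|.
$$
Here $X'$ is an independent copy of $X$, and $(p_i,s_i)$ are the shares of the atoms. Every law in $\D$ can be rescaled to lie below the line. So we regard $T$ as an inequality index on $\D$. It satisfies $T(F^{\ast})=T(F)$.

\begin{theorem} \label{theo5}
(a) If $T$ is $\eps$-decomposable on $\D$ with some weights $w$, then $\eps\geq1/6$.

\noindent (b) Let $0<\eps\leq1/20$, and consider the inequality index $I=T^{\eps}$, with values in $[0,1]$. There are continuous functions $\Psi_a$, strictly increasing in each of their two variables, such that every split into two groups with shares $a$ satisfies
\begin{equation}
\big|I(F)-\Psi_a\big(I(F_1),I(F_2)\big)\big|\leq\eps. \label{consist}
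\end{equation}
However, for every real $\alpha$ and every non-decreasing function $\phi$,
\begin{equation}
\sup_{F\in\D}\big|I(F)-\phi(G_\alpha(F))\big|\geq1/10. \label{far}
\end{equation}
\end{theorem}

\noindent \textbf{A - No choice of weights helps: proof of (a)}.\\

\noindent Let $F$ be a two-point law with mean one, in which a vanishing fraction of the population holds almost all the income. Then $T(F)\to1$ and $\E|X-1|\to2$, so that $T((F+\delta_1)/2)\to3/4$. Put $\omega=w(1/2,1/2)$. Splitting $F$ into two identical halves gives $|1-2\omega|\leq\eps$. Splitting $(F+\delta_1)/2$ into $F$ and $\delta_1$ gives $|3/4-\omega|\leq\eps$. Hence $1/2\leq3\eps$. $\blacksquare$\\

\noindent \textbf{B - Subgroup consistency is not stable: proof of (b)}.\\

\noindent We use crude bounds for the Gini coefficient of a union; finer ones are given by Zagier \cite{zag}. For a split with shares $a=(p,s)$, put $V=sT(F_1)+(1-s)T(F_2)$ and $S=T(F_B)+V$, where $T(F_B)=|p-s|$.

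We have $T(F)\geq T(F_B)$ by (I2). We also have $T(F)\geq V$, because $\mu T(F)=\int F(x)(1-F(x))\,dx$ is concave in the distribution function. In the other direction, let $X_i$ have law $F_i$. The triangle inequality and the bound $\E|X_i-\mu_i|\leq2\mu_iT(F_i)$ give $T(F)\leq T(F_B)+2V$. Thus $S/2\leq T(F)\leq2S$, and $|T(F)^{\eps}-S^{\eps}|\leq2^{\eps}-1\leq\eps$. This is (\ref{consist}), with
$$
\Psi_a(u_1,u_2)=\big(|p-s|+su_1^{1/\eps}+(1-s)u_2^{1/\eps}\big)^{\eps}.
$$

To prove (\ref{far}), we may assume that $\alpha\leq1/2$, by (\ref{dual}). Put $r=2^{-1/\eps}$ and $t=2r^2$. For $0<x<1$, consider
$$
F=\tfrac12\delta_{1-r}+\tfrac12\delta_{1+r},\qquad F'=t\delta_x+(1-t)\delta_1 .
$$
Then $T(F)=r/2$ and $T(F')\leq t$. Let $x$ tend to $0$. If $\alpha\leq0$, then $G_\alpha(F')\to\infty$. If $0<\alpha\leq1/2$, then
$$
G_\alpha(F')\to\frac{1-(1-t)^{1-\alpha}}{\alpha(1-\alpha)}\geq\frac t\alpha\geq4r^2,
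$$
whereas Taylor's formula gives $G_\alpha(F)\leq\frac12r^2(1-r)^{\alpha-2}\leq2r^2$. In both cases, $\phi(G_\alpha(F))\leq\phi(G_\alpha(F'))$ for small $x$. But
$$
I(F)-I(F')\geq(r/2)^{\eps}-(2r^2)^{\eps}=\frac{2^{-\eps}}{2}-\frac{2^{\eps}}{4}>\frac15 .
$$
So $I$ differs from $\phi(G_\alpha)$ by at least $1/10$ at $F$ or at $F'$. $\blacksquare$\\

\noindent \textbf{C - Discussion}.\\

\noindent (a) Part (a) does not contradict the small gaps reported in \cite{mhsl}, which concern particular divisions of two surveyed populations. It shows that practical decomposability cannot be a property of Takayama's index itself, even with a between-group term and freely chosen weights. The gap has to be estimated for each new data set.\\

\noindent (b) Shorrocks \cite{sho84} proved that the continuous scale-invariant inequality indices which satisfy (\ref{consist}) exactly are the increasing transforms of the $G_\alpha$. Part (b) shows that this second characterization is not stable in the uniform norm, although the additive one is, by Theorem \ref{theo1}.

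\section{Conclusion} \label{sec5}

\noindent For inequality indices satisfying (I1) and (I2), tolerating a uniform two-group residual $\eps$ produces no essentially new index. Such an index is a multiple of a generalized entropy up to an error $O(\eps\log(2+I/\eps))$, and the logarithm cannot be removed. Monotone poverty indices with values in $[0,1]$ behave in the same way. In both cases, a bound for two groups controls divisions into any number of groups, with the weights $w_\alpha$ in the first case.\\

\noindent We have not tried to optimize the constant $C$. On a bounded range of income ratios, we have treated only population-share and income-share weights, and the case of arbitrary weights on such a range is left open.

\begin{thebibliography}{99}

\bibitem{blz} Baker, J., Lawrence, J. and Zorzitto, F. (1979). The stability of the equation $f(x+y)=f(x)f(y)$. \textit{Proc. Amer. Math. Soc.} 74, 242--246.

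\bibitem{bou} Bourguignon, F. (1979). Decomposable income inequality measures. \textit{Econometrica} 47, 901--920.

\bibitem{ce} Chambers, C.P. and Echenique, F. (2025). Decision theory and the ``almost implies near'' phenomenon. arXiv:2502.07126.

\bibitem{ct} Cover, T.M. and Thomas, J.A. (2006). \textit{Elements of Information Theory}, 2nd ed. Wiley.

\bibitem{cow} Cowell, F.A. (1980). On the structure of additive inequality measures. \textit{Rev. Econom. Stud.} 47, 521--531.

\bibitem{dar} Dar\'oczy, Z. (1970). Generalized information functions. \textit{Information and Control} 16, 36--51.

\bibitem{fgt} Foster, J., Greer, J. and Thorbecke, E. (1984). A class of decomposable poverty measures. \textit{Econometrica} 52, 761--766.

\bibitem{fs} Foster, J.E. and Shorrocks, A.F. (1991). Subgroup consistent poverty indices. \textit{Econometrica} 59, 687--709.

\bibitem{fk} Frankel, A. and Kamenica, E. (2019). Quantifying information and uncertainty. \textit{Amer. Econom. Rev.} 109, 3650--3680.

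\bibitem{gse} Gselmann, E. (2009). Recent results on the stability of the parametric fundamental equation of information. \textit{Acta Math. Acad. Paedagog. Nyh\'azi.} 25, 65--84.

\bibitem{hl} Haidara, M.C. and Lo, G.S. (2012). Statistical estimation of gap of decomposability of the general poverty index. arXiv:1201.2371.

\bibitem{hyers} Hyers, D.H. (1941). On the stability of the linear functional equation. \textit{Proc. Nat. Acad. Sci. USA} 27, 222--224.

\bibitem{kal} Kalton, N.J. (1978). The three space problem for locally bounded $F$-spaces. \textit{Compositio Math.} 37, 243--276.

\bibitem{kom} Komarova, T. (2026). Understanding classical decomposability of inequality measures: a graphical analysis. arXiv:2602.15699.

\bibitem{lac} Laczkovich, M. (1999). The local stability of convexity, affinity and of the Jensen equation. \textit{Aequationes Math.} 58, 135--142.

\bibitem{mak} Maksa, Gy. (2008). The stability of the entropy of degree alpha. \textit{J. Math. Anal. Appl.} 346, 17--21.

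\bibitem{mhsl} Mergane, P.D., Haidara, C.M., Seck, C.T. and Lo, G.S. (2017). Asymptotic theory and statistical decomposability gap estimation for Takayama's index. arXiv:1701.04735.

\bibitem{ribe} Ribe, M. (1979). Examples for the nonlocally convex three space problem. \textit{Proc. Amer. Math. Soc.} 73, 351--355.

\bibitem{sho80} Shorrocks, A.F. (1980). The class of additively decomposable inequality measures. \textit{Econometrica} 48, 613--625.

\bibitem{sho84} Shorrocks, A.F. (1984). Inequality decomposition by population subgroups. \textit{Econometrica} 52, 1369--1385.

\bibitem{skof} Skof, F. (1983). Sull'approssimazione delle applicazioni localmente $\delta$-additive. \textit{Atti Accad. Sci. Torino} 117, 377--389.

\bibitem{tak} Takayama, N. (1979). Poverty, income inequality, and their measures: Professor Sen's axiomatic approach reconsidered. \textit{Econometrica} 47, 747--759.

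\bibitem{tv} Tal, I. and Vardy, A. (2013). How to construct polar codes. \textit{IEEE Trans. Inform. Theory} 59, 6562--6582.

\bibitem{zag} Zagier, D. (1983). Inequalities for the Gini coefficient of composite populations. \textit{J. Math. Econom.} 12, 103--118.

\end{thebibliography}

\end{document}
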